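# Identifying the Players of Finite-horizon Linear Quadratic Gaussian Games with Generic Time-varying Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the state trajectories of a finite-horizon linear quadratic Gaussian game reveal who is playing. The inputs are unobserved, and the constant dynamics, the number of players and the time-varying costs are unknown. We assume an invertible drift matrix, linearly independent actuators, diagonal input weights, and $N\ge2$ players with $m$ inputs each. We compare the true game with all such games, of any player sizes, that have no more players and no more inputs. For $m\ge3$ and almost all costs, we prove that the critical horizon is
$$T^*=\frac{4m(Nm-1)}{(m-1)(m-2)}.$$
Below $T^*$, even the subspace that a player controls is undetermined. From $T^*+1$ on, the state distribution determines the number of players, each actuator up to scale, and its owner. For $m\le2$, no finite horizon suffices, although for $m=2$ the subspaces become identifiable if the input weights are known to be constant. We also give an algorithm for long horizons and a finite-sample error bound.

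**Index Terms:** Game theory; Identification; Stochastic control.

## I. Introduction

When several robots carry one load, or several operators act on one network, an observer may record the shared state without seeing anyone's commands. A dynamic game [1] can describe the interaction. Before its costs can be inferred, however, the observer must know how many players there are and through which actuators each of them acts.

For a single agent, inverse optimal control goes back to Kalman [2] and to the symmetry conditions of Jameson and Kreindler [3]. Recent work allows unknown dynamics. Geadah et al. [4] describe ambiguities of closed-loop data, and recover the drift and the state weight from a finite horizon when the input matrix and input weight are given. Yu and Ni [5] use the variation of the optimal gain to separate the open-loop matrices from the closed loop. Both works concern one controller.

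For games, the costs consistent with a feedback Nash policy are characterized in [6] for an infinite horizon. Ren and Kamgarpour characterize them for a finite horizon with time-varying costs [7], and later add constraints and transferability bounds [8]. Partial state observations are treated in [9]. These works take the players and their input channels as given. Hidden coalitions can be learned when the observer designs the games and knows the individual agents [10].

We ask whether, in the model of [7] with constant dynamics, the players can be recovered from passive observation of the state. The costs bring new unknowns at every step, so they might be expected to explain anything. It turns out that their variation exposes the players. Two earlier ideas are related: departures from symmetry carry information about the number of decision makers in a household [11], and nonstationarity permits blind source separation [12]. To our knowledge, the question has not been studied for dynamic games. Under the assumptions in the abstract, our contributions are as follows.

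- For almost all costs, we find the exact horizon at which the players are determined up to finitely many possibilities, and show that one more step gives uniqueness. For $m\ge3$, the threshold lies between $4N$ and $18N$, whatever the state dimension.
- We characterize the ambiguity that remains in the drift, and treat constant input weights separately.
- For $m\ge3$, we give a linear-algebraic algorithm for long horizons, and an error bound for finitely many trajectories that holds from $T^*+1$ on.

*Notations:* We write $[a]=\{1,\dots,a\}$ and $[a]^-=\{0,\dots,a-1\}$. The standard basis vectors are $e_a$. The range and pseudoinverse of $M$ are $\operatorname{ran}M$ and $M^+$. Superscripts in $M^{ij}$ select the block of players $i,j$, and $M\succ0$ means symmetric positive definite. A property is *generic* if it holds outside a proper algebraic subset.

## II. Problem Formulation

Player $i\in[N]$ minimizes
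$$\mathbb E\sum_{t=0}^{T-1}\Big(x_{t+1}^\top Q^i_{t+1}x_{t+1}+2\,l^{i\top}_{t+1}x_{t+1}+u_t^{i\top}R^i_tu^i_t\Big)$$
subject to
$$x_{t+1}=Ax_t+\sum_{j=1}^NB^ju^j_t+w_t.\tag{1}$$
The initial state and the zero-mean noises $w_t$ are independent and Gaussian, with $\operatorname{Cov}(x_0)\succ0$. We take $Q^i_t\succ0$ and, as in [7], diagonal $R^i_t\succ0$. Let $R_t=\operatorname{diag}(R^1_t,\dots,R^N_t)$. We call the $p$ columns of $B=[B^1,\dots,B^N]$ *actuators*, and $\mathcal I_i\subset[p]$ indexes those of player $i$.

A feedback Nash equilibrium is a policy profile from which no player gains by deviating, at any time and state. Write it as $u_t=-K_tx_t-\alpha_t$, and set $F_t=A-BK_t$ and $f_t=-B\alpha_t$. Starting from $P^i_T=Q^i_T$ and $\zeta^i_T=l^i_T$, it satisfies
$$R^i_tK^i_t=B^{i\top}P^i_{t+1}F_t,\tag{2a}$$
$$R^i_t\alpha^i_t=B^{i\top}(\zeta^i_{t+1}+P^i_{t+1}f_t),\tag{2b}$$
$$P^i_t=Q^i_t+F_t^\top P^i_{t+1}F_t+K_t^{i\top}R^i_tK^i_t,\tag{2c}$$
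$$\zeta^i_t=l^i_t+F_t^\top(\zeta^i_{t+1}+P^i_{t+1}f_t)+K_t^{i\top}R^i_t\alpha^i_t.\tag{2d}$$
These equations determine a unique equilibrium when the matrices $\Phi_t$ with blocks
$$\Phi^{ij}_t=\delta_{ij}R^i_t+B^{i\top}P^i_{t+1}B^j$$
are invertible [1, Ch. 6], [7]. We impose the following on every game considered.

**Assumption 1.** The matrices $A$ and $\Phi_t$ are invertible, and $B$ has full column rank.

Each $F_t$ is then invertible by Proposition 1 below, so $\operatorname{Cov}(x_t)\succ0$. The state distribution therefore determines $(F_t,f_t)$, through $\mathbb E[x_{t+1}\mid x_t]=F_tx_t+f_t$. It depends on the dynamics and costs only through these pairs.

Throughout, the true game has $N\ge2$ players with $m$ inputs each, so $p=Nm$.

**Definition 1.** A *competitor* is a game with the same $(F_t,f_t)_{t\in[T]^-}$, at most $N$ players and at most $p$ actuators. Its players may have unequal numbers of inputs. We mark its parameters with primes.

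Some parsimony requirement is unavoidable: by Proposition 1(b), a player can always be split in two without changing the state distribution. Names and units are also invisible. We therefore call $M$ a *relabeling matrix* if it is an invertible diagonal matrix times a permutation matrix that permutes the sets $\mathcal I_i$.

**Problem 1.** Determine the horizons $T$ for which every competitor has $N$ players with $m$ inputs each, and $B'=BM$ for a relabeling matrix $M$.

### A. Closed loops generated by Nash equilibria

We first eliminate the state costs. The symmetry condition below is a discrete-time game version of that in [3].

**Proposition 1.** (a) Under Assumption 1, $F_t$ is invertible and
$$F_t^{-1}B=A^{-1}BH_t,\tag{3}$$
where $H_t=R_t^{-1}\Phi_t$.

(b) Conversely, let $A$ and $F_t$ be invertible, let $B$ have full column rank, and let $f_t$ and the columns of $F_t-A$ lie in $\operatorname{ran}B$. Then (3) defines a unique $H_t$. Costs that generate $(F_t,f_t)_t$ under Assumption 1 exist if and only if, for every $i$ and $t$, some diagonal $\bar R\succ0$ satisfies $\bar R(H^{ii}_t-I)\succ0$.

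Appendix A contains the proof. By (3), the observed maps $F_t^{-1}$ send one fixed subspace to another. In suitable fixed bases, their diagonal blocks become symmetric after a row scaling. Finding the players amounts to finding these bases.

### B. Player identification in finite-horizon LQG games

Let $T^*$ be as in the abstract for $m\ge3$, and set $T^*=\infty$ for $m\le2$. "Almost all weights" refers to Lebesgue measure on the sequences $(Q^i_{t+1},R^i_t)$ that satisfy Assumption 1. The matrices $A,B$ and the linear costs are arbitrary and fixed.

**Theorem 1.** Under Assumption 1, the following hold for almost all weights.

(a) If $T<T^*$, then for each $i$ there are competitors with $N$ players of $m$ inputs whose dynamics form a curve through $(A,B)$, along which $\operatorname{ran}B'^i$ is not constant.

(b) If $T\ge T^*$, every competitor has $N$ players with $m$ inputs each. Up to relabeling matrices, only finitely many $B'$ occur.

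(c) If $T\ge T^*+1$, every competitor has $B'=BM$ for a relabeling matrix $M$.

The threshold has a simple meaning. Each player contributes $m$ directions to each of the two bases, which gives $2m(p-1)$ unknowns. Each step imposes $\binom m2$ symmetry equations on that player, and its unknown weight ratios absorb $m-1$ of them. Thus $T^*=2m(p-1)/\binom{m-1}2$. The main work is to show that these equations have the expected rank, and to exclude distant solutions.

*Proof.* We work over $\mathbb C$ unless stated otherwise. Let $\mathcal D$ be the invertible diagonal $p\times p$ matrices, and let $\mathcal S$ be the $p\times p$ matrices with symmetric diagonal blocks. The Zariski closure $V$ of $\{DS:D\in\mathcal D,\ S\in\mathcal S\}$ is irreducible. It is invariant under multiplication by $\mathcal D$ on either side, since $DS\Lambda=(D\Lambda^{-1})(\Lambda S\Lambda)$.

*Step 1: genericity.* The map $(Q,R)\mapsto(P,R)$ is a diffeomorphism between open sets, with inverse given by (2a) and (2c). For fixed $R$, the map $P\mapsto(\Phi_t)_t$ is affine and onto the real points of $\mathcal S^T$, because $B$ has full column rank. Hence any generic property of
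$$(D_t,S_t)_t=(R_t^{-1},\Phi_t)_t$$
holds for almost all weights.

*Step 2: reduction to a factorization.* For $T\ge2$, (3) gives
$$(F_1-F_0)A^{-1}B=B(H_1^{-1}-H_0^{-1}).\tag{4}$$
Generically the last factor is invertible, so $\operatorname{ran}(F_1-F_0)=\operatorname{ran}B$. This range lies in $\operatorname{ran}B'$ for any competitor, which therefore has exactly $p$ actuators spanning it. By (3), $A'^{-1}B'$ and $A^{-1}B$ also have the same range. Write $B=B'U$ and $A'^{-1}B'=A^{-1}BY$. Then
$$H_t=YH'_tU\qquad\text{for all }t.\tag{5}$$

We thus study the fibers of
$$\Psi\big(Y,U,(D_t,S_t)_t\big)=(YD_tS_tU)_t$$
on $GL_p^2\times(\mathcal D\times\mathcal S)^T$. Let $\mathcal X$ be the closure of its image. Take $\Lambda_1,\Lambda_2,C_t\in\mathcal D$, with each $C_t$ scalar on every player's block. The substitution
$$(Y,U,D_t,S_t)\mapsto\big(Y\Lambda_1,\ \Lambda_2U,\ \Lambda_1^{-1}D_t\Lambda_2C_t^{-1},\ C_t\Lambda_2^{-1}S_t\Lambda_2^{-1}\big)\tag{6}$$
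preserves $\Psi$. It is a free action of a connected group of dimension $2p+NT$.

*Step 3: linearization.* The rank of $d\Psi$ does not depend on $(Y,U)$, so take $Y=U=I$. Write $D_t=\operatorname{diag}(d_{t,a})$ and $\dot D_t=D_t\Gamma_t$, with $\Gamma_t=\operatorname{diag}(\gamma_{t,a})$. A tangent vector lies in the kernel exactly when
$$-\dot S_t=D_t^{-1}\dot YD_tS_t+S_t\dot U+\Gamma_tS_t\in\mathcal S.\tag{7}$$
Modulo (6), we may require that $\dot Y$ and $\dot U$ have zero diagonals, and that one prescribed $\gamma_{t,a}$ vanishes for each player and time. Condition (7) then splits into one system per player:
$$\psi_t(a,b)-\psi_t(b,a)+(\gamma_{t,a}-\gamma_{t,b})S_{t,ab}=0\tag{8}$$
for all $t$ and all $a<b$ in $\mathcal I_i$, where
$$\psi_t(a,b)=\sum_{c\ne a}\Big(\frac{d_{t,c}}{d_{t,a}}S_{t,cb}\dot Y_{ac}-S_{t,bc}\dot U_{ca}\Big).$$
We use two lemmas, proved in Appendices B and C.

**Lemma 1.** Let $(D_t,S_t)_t$ be generic. If $T\ge T^*$, system (8) has only the zero solution. If $T<T^*$, it has a solution with $\dot U_{ca}\ne0$ for some $a\in\mathcal I_i$ and $c\notin\mathcal I_i$.

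**Lemma 2.** Let $m\ge3$ and $Y,U\in GL_p$. If $V\subseteq YVU$, then $U$ is a relabeling matrix and $YU$ is diagonal.

*Step 4: proof of (b).* For a dominant morphism of irreducible complex varieties, the dimension of the target is the generic rank of the differential, and generic fibers have the complementary dimension [13]. Lemma 1 therefore gives
$$\dim\mathcal X=2p(p-1)+T\Big(p^2-N\tbinom{m-1}2\Big).$$
Generic fibers have dimension $2p+NT$. Each of their finitely many components is thus a single orbit of (6).

Now take other player sizes $m_1,\dots,m_{N'}$, with sum $p$ and $N'\le N$, and let $\mathcal X'$ be the corresponding variety. The analogue of (6) gives
$$\dim\mathcal X'\le2p(p-1)+T\Big(p^2-\sum_j\tbinom{m_j-1}2\Big).$$
The function $p^2/x+2x$ decreases strictly on $(0,p/3]$, so
$$2\sum_j\tbinom{m_j-1}2\ \ge\ \frac{p^2}{N'}+2N'-3p\ \ge\ \frac{p^2}N+2N-3p=2N\tbinom{m-1}2 .$$
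Equality requires $N'=N$ and all $m_j=m$. Hence $\dim\mathcal X'<\dim\mathcal X$, and a generic point of $\mathcal X$ lies in none of the finitely many $\mathcal X'$.

These properties are invariant under common invertible left and right factors. They therefore hold at $(D_tS_t)_t$ for generic $(D_t,S_t)_t$. Together with (5), this proves (b).

*Step 5: proof of (c).* Apply Step 4 to $H_0,\dots,H_{T-2}$. The pairs $(Y,U)$ in their fiber give only finitely many varieties $YVU$. A generic $H_{T-1}\in V$ avoids each of these that does not contain $V$. The exceptional data form a constructible set with nowhere dense slices over generic points, so they lie in a proper algebraic subset. For all other data, every point of the full fiber satisfies $V\subseteq YVU$. Lemma 2 now gives (c).

*Step 6: proof of (a).* Generically, $\Psi$ has locally constant rank at the true parameters. Take a real solution from the second part of Lemma 1, extended by zero for the other players. By the constant rank theorem, it is tangent to a real curve $(Y(s),U(s),D_t(s),S_t(s))$ in the fiber. Set
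$$B(s)=BU(s)^{-1},\qquad C(s)=A^{-1}BY(s),$$
$$A(s)=A+\big(B(s)-BY(s)\big)C(s)^+.$$
Then $A(0)=A$, $A(s)C(s)=B(s)$, and $\operatorname{ran}(A(s)-A)\subseteq\operatorname{ran}B$. For small $s$, (3) holds for $(A(s),B(s))$ with $H_t(s)=D_t(s)S_t(s)$.

The diagonal blocks of
$$D_t(s)^{-1}(H_t(s)-I)=S_t(s)-D_t(s)^{-1}$$
are symmetric, and they remain positive definite for small $s$. Proposition 1(b) thus supplies competitors. Finally, the derivative of $B(s)e_a$ at zero is $-B\dot Ue_a\notin\operatorname{ran}B^i$, so the subspace moves. ∎

We can also describe what remains unknown about the drift.

**Corollary 1.** Let $T\ge T^*+1$. For almost all weights, an invertible $A'$ is the drift of a competitor with $B'=B$ if and only if
$$\operatorname{ran}(A'-A)\subseteq\operatorname{ran}B,\qquad A'^{-1}B=A^{-1}B\Lambda,$$
for a diagonal $\Lambda\succ0$ with $\Phi^{ii}_t\succ R^i_t\Lambda^{ii}$ for all $i,t$. Every such competitor has $R'^i_t=c^i_tR^i_t\Lambda^{ii}$ for some scalars $c^i_t>0$.

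*Proof.* For such a competitor $U=I$, so Step 5 and Lemma 2 show that $Y=\Lambda$ is diagonal. It is positive because $H_t$ and $H'_t=\Lambda^{-1}H_t$ have positive diagonals. Generically $\Phi^{ii}_t$ has no zero entries. A diagonal matrix then symmetrizes $H'^{ii}_t$ only if it is a multiple of $R^i_t\Lambda^{ii}$. Both directions now follow from Proposition 1(b), since
$$R^i_t\Lambda^{ii}(H'^{ii}_t-I)=\Phi^{ii}_t-R^i_t\Lambda^{ii}.\qquad∎$$

In particular, the time course of the ratio of any two input weights of one player is identified up to a constant factor. If $A$ is known, then $K_t=B^+(A-F_t)$ and $\alpha_t=-B^+f_t$. This recovers the input matrices and policies that cost identification in [7] requires.

Constant input weights form a null set, so Theorem 1 does not cover them. They hide the individual actuators, because $B^i$ can be replaced by $B^i(R^i)^{-1/2}O(R^i)^{1/2}$ for any orthogonal $O$ [4]. The players can still be found, and two inputs now suffice.

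**Theorem 2.** Let Assumption 1 hold with $m\ge2$, $T\ge4p-4$ and a fixed $R_t\equiv R$. For almost all $(Q^i_t)$, every competitor with constant input weights has $N$ players, whose subspaces are $\operatorname{ran}B^1,\dots,\operatorname{ran}B^N$ in some order.

The proof is in Appendix D.

### C. Player identification algorithm

For long horizons, linear algebra recovers the players from the exact closed loop. Below, $\partial_Zg$ is the derivative of $g$ in direction $Z$.

> **Algorithm 1: Player identification in a finite-horizon LQG game**
>
> **Input:** $F_0,\dots,F_{T-1}$.
>
> 1. Let the $p$ columns of $\bar B$ be a basis of $\operatorname{ran}(F_1-F_0)$. Set $G_t=(F_0^{-1}\bar B)^+F_t^{-1}\bar B$.
> 2. Find the cubic forms $g$ on $\mathbb R^{p\times p}$ that vanish at every $G_t$.
> 3. Find $\bar L=\{Z:\partial_Zg(G_t)=0\text{ for all these }g\text{ and all }t\}$.
> 4. Find the eigenvectors $v_1,\dots,v_p$ of a generic element of $\{M:\bar LM\subseteq\bar L\}$.
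> 5. **Return** the actuators $\bar Bv_a$. Give $a$ and $b$ the same owner exactly when $\bar Lv_a+\bar Lv_b\ne\mathbb R^p$.

**Proposition 2.** If $m\ge3$ and $T\ge\binom{p^2+2}3$, then for almost all weights Algorithm 1 returns the true actuators, up to scale and order, and their partition into players.

The proof is in Appendix C. The algorithm needs neither $N$ nor $m$. It solves linear systems of polynomial size and one eigenvalue problem.

## III. Finite-sample Probabilistic Player Identification Error Bound

In practice, the closed loop must be estimated.

**Problem 2.** Recover the players from $n$ independent state trajectories.

Let $\widehat F_t$ be the slope in the least-squares regression of $x_{t+1}$ on $(x_t,1)$. We say that a game *$\epsilon$-fits* the data if it has at most $N$ players and $p$ actuators, and its closed loop satisfies $\max_t\|F'_t-\widehat F_t\|\le\epsilon$.

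**Theorem 3.** Let Assumption 1 hold with $m\ge3$ and $T\ge T^*+1$. For almost all weights, there are constants $c_0,c_1,\epsilon_0>0$, depending on the true game, with the following property. Let $0<\epsilon\le\epsilon_0$, $0<\delta<1$ and $n\ge c_0\epsilon^{-2}\log(2/\delta)$. Then, with probability at least $1-\delta$:

- the true game $\epsilon$-fits the data;
- every game that $\epsilon$-fits has $N$ players with $m$ inputs each, and $\|B'M-B\|\le c_1\epsilon$ for a relabeling matrix $M$.

Thus the number of players is recovered exactly, and the actuators are recovered at rate $n^{-1/2}$. No bound on the parameters of the fitted game is needed.

*Proof.* The estimate $\widehat F_t$ is a function of finitely many sample moments of order at most two. Since $\operatorname{Cov}(x_t)\succ0$, this function is smooth near the true moments, where it equals $F_t$. Bernstein's inequality and a union bound give $\max_t\|\widehat F_t-F_t\|\le\epsilon$ with the stated probability. On this event, any fitted game has $\|F'_t-F_t\|\le2\epsilon$.

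Define
$$\bar B=(F'_1-F'_0)A^{-1}B(H_1^{-1}-H_0^{-1})^{-1},$$
$$G_t=(F_0'^{-1}\bar BH_0^{-1})^+F_t'^{-1}\bar B.$$
By (3) and (4), $\bar B=B+\mathcal O(\epsilon)$ and $G_t=H_t+\mathcal O(\epsilon)$. For small $\epsilon$, $\bar B$ has rank $p$, so $\bar B=B'U$ with $U$ invertible. Applying (3) to the fitted game gives $G_t=YH'_tU$ for an invertible $Y$.

The varieties $\mathcal X'$ are closed and do not contain $H=(H_t)_t$. For small $\epsilon$, the fitted game therefore has the true player sizes, and $G\in\mathcal X$.

Consider the points of $\mathcal X$ whose fiber contains two right factors that do not differ by a relabeling matrix. They form a constructible set, which is nowhere dense by Step 5. Its closure and the singular locus of $\mathcal X$ are invariant under common left and right factors. For almost all weights, $H$ avoids both, and then so does $G$ for small $\epsilon$.

By Lemma 1, $\Psi$ is a submersion onto $\mathcal X$ at the true parameters. Hence $G$ has a preimage with right factor $U_1=I+\mathcal O(\epsilon)$. It follows that $U=MU_1$ for a complex relabeling matrix $M$, and
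$$B'M=\bar BU_1^{-1}=B+\mathcal O(\epsilon).$$
The real part of $M$ satisfies the same estimate, and is a relabeling matrix for small $\epsilon$. ∎

## IV. Case Studies

We illustrate the results analytically.

### A. Scalar inputs

The numerical example of [7] has three players with $m=1$ and $A=B=I_3$. Its players cannot be identified from states even when $A$ is known. Indeed, an invertible $B'$ gives $H'_t=B'^{-1}H_tB'$. The diagonal entries of $H_t$ exceed one, and so do those of $H'_t$ when $B'$ is close to $I_3$. By Proposition 1(b), all such $B'$ explain the data.

### B. Players with several inputs

A vehicle controlled by acceleration and steering has $m=2$. For three such vehicles with constant dynamics and generic time-varying weights, no finite horizon determines the players' subspaces. If the input weights are known to be constant, Theorem 2 shows that 20 steps suffice for almost all state weights.

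Table I lists $\lceil T^*\rceil$ for players with more inputs. Every shorter horizon leaves a continuum of explanations, and every longer one identifies the players.

**Table I.** The critical horizon $\lceil T^*\rceil$.

| | $m=3$ | $m=4$ | $m=6$ |
|---|---|---|---|
| $N=2$ | 30 | 19 | 14 |
| $N=3$ | 48 | 30 | 21 |
| $N=10$ | 174 | 104 | 71 |

## V. Conclusion

We showed that generic time-varying costs make the players of an LQG game identifiable from the state alone, among games of no greater size, when the players have the same number $m\ge3$ of inputs. The required horizon is determined to within one step: at $T=\lceil T^*\rceil$ we proved finiteness, but did not decide uniqueness. The genericity statements do not cover special cost families, such as piecewise constant costs. An efficient algorithm near the critical horizon, and explicit constants in Theorem 3, remain open.

## References

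[1] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1998.

[2] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

[3] A. Jameson and E. Kreindler, "Inverse problem of linear optimal control," *SIAM J. Control*, vol. 11, 1973.

[4] V. Geadah, J. Arbelaiz, H. Ritz, N. D. Daw, J. D. Cohen, and J. W. Pillow, "Inferring system and optimal control parameters of closed-loop systems from partial observations," arXiv:2502.15014, 2025.

[5] M. Yu and Y.-H. Ni, "Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics," arXiv:2608.11932, 2026.

[6] J. Inga, E. Bischoff, T. L. Molloy, M. Flad, and S. Hohmann, "Solution sets for inverse non-cooperative linear-quadratic differential games," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[7] K. Ren and M. Kamgarpour, "Identifying time-varying costs in finite-horizon linear quadratic Gaussian games," arXiv:2511.14358, 2025.

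[8] K. Ren and M. Kamgarpour, "Inverse linear quadratic Gaussian games: Constrained setting and transferability," arXiv:2609.29321, 2026.

[9] J. Li et al., "Cost inference for feedback dynamic games from noisy partial state observations and incomplete trajectories," arXiv:2301.01398, 2023.

[10] Y. E. Xu, C. K. Ling, and F. Fang, "Learning coalition structures with games," in *Proc. AAAI*, 2024.

[11] M. Browning and P.-A. Chiappori, "Efficient intra-household allocations: A general characterization and empirical tests," *Econometrica*, vol. 66, 1998.

[12] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[13] I. R. Shafarevich, *Basic Algebraic Geometry 1*, 3rd ed. Springer, 2013.

[14] B. Alspach, "The wonderful Walecki construction," *Bull. Inst. Combin. Appl.*, vol. 52, 2008.

[15] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

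[16] A. Conca, D. Edidin, M. Hering, and C. Vinzant, "An algebraic characterization of injectivity in phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

## Appendix A. Proof of Proposition 1

(a) Let $W_t$ have block rows $(R^i_t)^{-1}B^{i\top}P^i_{t+1}$. By (2a), $K_t=W_tF_t$, so $A=(I+BW_t)F_t$. Thus $F_t$ is invertible, and
$$AF_t^{-1}B=B(I+W_tB)=BR_t^{-1}\Phi_t.$$

(b) Write $F_t=A-BK_t$ and $f_t=-B\alpha_t$. Then (3) holds with $H_t=I+K_tF_t^{-1}B$. This matrix is unique and invertible because $B$ has full column rank. Necessity follows from
$$R^i_t(H^{ii}_t-I)=B^{i\top}P^i_{t+1}B^i\succ0.$$

For sufficiency, fix $i,t$ and put $Z=\bar RK^i_tF_t^{-1}$, so that $ZB^i\succ0$. Let $\Pi$ be the orthogonal projector onto $\ker B^{i\top}$, and set
$$\bar P=Z^\top(ZB^i)^{-1}Z+\Pi.$$
Then $B^{i\top}\bar P=Z$. If $x^\top\bar Px=0$, then $x=B^iv$ and $ZB^iv=0$, so $x=0$. Hence $\bar P\succ0$.

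Every choice $(R^i_t,P^i_{t+1})=c^i_t(\bar R,\bar P)$ with $c^i_t>0$ satisfies (2a). Take $c^i_{T-1}=1$, and choose $c^i_{T-2},\dots,c^i_0$ successively so large that (2c) defines $Q^i_t\succ0$. Since $B^{i\top}$ is onto, we can choose $\zeta^i_{t+1}$ to satisfy (2b), and then obtain the linear costs from (2d) and $l^i_T=\zeta^i_T$. Finally, $\Phi_t=R_tH_t$ is invertible. ∎

## Appendix B. Proof of Lemma 1

Fix a player and write $\mathcal I=\mathcal I_i$. An *ordering* is a bijection $\pi:\mathcal I\to\{0,\dots,m-1\}$. It has an *arc* $a\to b$ when $\pi(b)\le\pi(a)-2$. Thus $a$ has out-degree $\max(\pi(a)-1,0)$, and there are $\binom{m-1}2$ arcs in all.

**Lemma 3.** Let $m\ge3$ and $T\ge T^*$. There are $T$ orderings in which

(i) every ordered pair of distinct elements occurs as an arc at least twice;

(ii) every element has total out-degree at least $2(p-1)$.

Property (i) alone can be achieved with 12 orderings if $m=3$, and with 8 if $m\ge4$.

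*Proof.* If $m=3$, the six orderings give each arc once, and $T^*=6(p-1)$. Repeat them $p-1$ times, or twice for (i) alone. Extra orderings do no harm.

Let $m\ge4$. Since $N\ge2$, we have $T^*>8m/(m-2)>8$. Call a list of orderings *balanced* if its total out-degrees differ by at most one. A balanced list of length $T\ge T^*$ satisfies (ii), because its average out-degree is at least the integer $2(p-1)$. Two balanced lists can be joined into a balanced list: rename the elements in one of them so that the two sets of higher-degree elements are disjoint or together cover $\mathcal I$.

*Lists of even length.* Identify $\mathcal I$ with $\mathbb Z_m$. For $2k\le m$, take Walecki's Hamiltonian paths [14]
$$j,\ j+1,\ j-1,\ j+2,\ j-2,\ \dots\qquad(0\le j<k).$$
Consecutive elements of path $j$ sum to $2j$ or $2j+1$, so the paths are edge-disjoint. Their endpoints $j$ and $j+\lceil m/2\rceil$ are all distinct.

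Read each path in both directions, to obtain a list $\mathcal L_k$ of $2k$ orderings. The out-degrees are $k(m-3)$, plus one at the endpoints, so $\mathcal L_k$ is balanced. Every ordered pair occurs as an arc at least $k-1$ times.

*A balanced list of length three.* Describe each element by its three positions. Its out-degree is their sum, minus three, plus the number of zero positions.

For $m=4$, use $(3,0,1)$, $(1,3,0)$, $(0,1,3)$ and $(2,2,2)$.

For $m=2h+1$ with $h\ge2$, use
$$(j,\ j+h,\ 2h-2j)\quad(0\le j\le h),$$
$$(j+h+1,\ j,\ 2h-1-2j)\quad(0\le j<h).$$
Every sum is $3h$ and no element has two zeros, so the list is balanced.

For $m=2h+2$ with $h\ge2$, insert into this list a new element at positions $(h+2,h+1,h-1)$. Increase by one each old position that is at least the inserted one. Since its old sum is $3h$, each old element is shifted in one or two orderings. The elements with a zero, namely $(0,h,2h)$, $(h+1,0,2h-1)$ and $(h,2h,0)$, are shifted exactly once. All out-degrees, including that of the new element, are therefore $3h-2$ or $3h-1$.

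*Assembly.* For even $T\ge8$, join two copies of $\mathcal L_2$ and copies of $\mathcal L_1$. For odd $T\ge11$, also use the list of length three. If $T=9\ge T^*$, then $m>18$, and we join $\mathcal L_3$ to the list of length three. Each resulting list is balanced and satisfies (i). ∎

**The case $T\ge T^*$.** It suffices to find one choice of data for which (8) has full column rank. We pass to two limits, using the fact that full column rank at a limit implies full column rank nearby. Let $\pi_t$ be the orderings of Lemma 3.

First, for distinct $a,b\in\mathcal I$, set $S_{t,ab}=\epsilon$ if they are consecutive in $\pi_t$, and $S_{t,ab}=0$ otherwise. Substitute $\gamma=\tilde\gamma/\epsilon$ and let $\epsilon\to0$. The equations of the consecutive pairs determine $\tilde\gamma$ from $(\dot Y,\dot U)$. The other equations become $\psi^0_t(a,b)=\psi^0_t(b,a)$, where
$$\psi^0_t(a,b)=S_{t,bb}\Big(\frac{d_{t,b}}{d_{t,a}}\dot Y_{ab}-\dot U_{ba}\Big)+\sum_{c\notin\mathcal I}\Big(\frac{d_{t,c}}{d_{t,a}}S_{t,cb}\dot Y_{ac}-S_{t,bc}\dot U_{ca}\Big).$$
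Call $S_{t,bb}$ and $(S_{t,cb},S_{t,bc})_{c\notin\mathcal I}$ the *entries of $(t,b)$*. They are unconstrained, and different pairs $(t,b)$ have disjoint entries.

Second, multiply the entries of $(t,b)$ by $\eta^{\pi_t(b)}$. Divide each remaining equation by its lower power of $\eta$, and let $\eta\to0$. We obtain
$$\psi^0_t(a,b)=0\qquad\text{for every arc }a\to b\text{ of }\pi_t.\tag{9}$$
This system splits according to $a$. The part for $a$ has the $2(p-1)$ unknowns $(\dot Y_{ac},\dot U_{ca})_{c\ne a}$.

Fix $a$. For each $b\in\mathcal I\setminus\{a\}$, use (i) to choose two times with an arc $a\to b$. At these times, set $S_{t,bb}=1$ and the other entries of $(t,b)$ to zero, and take different ratios $d_{t,b}/d_{t,a}$. This forces $\dot Y_{ab}=\dot U_{ba}=0$.

By (ii), at least $2(p-m)$ arcs out of $a$ remain. By giving each of them a single nonzero entry, we force the $2(p-m)$ unknowns with $c\notin\mathcal I$ to vanish.

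Thus each part of (9) has full column rank for some data, and hence for generic data. All parts then have full column rank simultaneously. Undoing the two limits proves the claim.

**The case $T<T^*$.** For $m=1$, there are no equations. For $m=2$, (8) can generically be solved for $\gamma$, whatever $\dot Y$ and $\dot U$ are.

Let $m\ge3$. Solutions restrict to shorter horizons, so it suffices to take $T=\lceil T^*\rceil-1$. This is at least 8, and at least 29 if $m=3$. System (8) has $2m(p-1)+T(m-1)$ unknowns, which exceeds its $T\binom m2$ equations. It therefore has a nonzero solution.

Call the unknowns $\dot Y_{ac},\dot U_{ca}$ with $c\notin\mathcal I$ *external*. The preceding argument, using only (i), shows that generically no nonzero solution has all its external unknowns equal to zero.

The statement "all solutions have zero external $\dot U$" is an equality of two matrix ranks, so it either holds generically or fails generically. Suppose it holds. Consider the involution
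$$(D_t,S_t)\mapsto(\tilde D_t,\tilde S_t)=(D_t^{-1},D_tS_t^\top D_t).$$
It takes solutions $(\dot Y,\dot U,\gamma)$ to solutions $(\dot U^\top,\dot Y^\top,-\gamma)$. To see this, transpose (7), multiply on both sides by $D_t$, and use $\tilde S_t\Gamma_t+\Gamma_t\tilde S_t\in\mathcal S$. Hence generically all solutions also have zero external $\dot Y$. This contradicts the existence of a nonzero solution. ∎

## Appendix C. Proofs of Lemma 2 and Proposition 2

Call two indices *linked* if they are distinct and have the same owner. Since $m\ge3$, two indices have the same owner exactly when some index is linked to both. Define
$$L=\{Z:\ \partial_Zg=0\text{ on }V\text{ for every cubic form }g\text{ vanishing on }V\}.$$
This subspace is preserved by every linear automorphism of $V$. In particular, it is invariant under left and right multiplication by $\mathcal D$, so it is spanned by matrix units.

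If $a,b$ are not linked, $V$ is invariant under translation along $e_ae_b^\top$, so $e_ae_b^\top\in L$. If they are linked, choose $c$ linked to both. The form
$$H_{ab}H_{bc}H_{ca}-H_{ba}H_{cb}H_{ac},$$
familiar from Kolmogorov's reversibility criterion [15], vanishes on $V$. Its derivative along $e_ae_b^\top$ equals one at the all-ones matrix, which belongs to $V$. Hence
$$L=\operatorname{span}\{e_ae_b^\top:\ a,b\text{ not linked}\}.\tag{10}$$

Next, $ML\subseteq L$ holds exactly when $M$ is diagonal. Indeed, given $a\ne c$, choose $b$ linked to $c$ but not to $a$. We can take $b=a$ if $a$ and $c$ are linked, and any index linked to $c$ otherwise. Then $Me_ae_b^\top\in L$ forces $M_{ca}=0$. By transposition, $LM\subseteq L$ also holds exactly when $M$ is diagonal.

*Proof of Lemma 2.* The irreducible varieties $V$ and $YVU$ have equal dimension, so they coincide and $YLU=L$. By the previous paragraph, $Y$ and $U$ normalize the algebra of diagonal matrices. Thus $Ye_a\propto e_{\sigma(a)}$ and $U^\top e_b\propto e_{\rho(b)}$ for permutations $\sigma,\rho$.

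By (10), $a,b$ are linked exactly when $\sigma(a),\rho(b)$ are linked. Both permutations therefore preserve the relation of having the same owner, and they induce the same permutation of the players. Now $\sigma(a)$ and $\rho(a)$ have the same owner but are not linked, so they are equal. Hence $U$ is a relabeling matrix and $YU$ is diagonal. ∎

*Proof of Proposition 2.* By (3) and (4), $\bar B=BU$ and $G_t=YH_tU$ for invertible $Y,U$.

Each additional generic point of $V$ lowers the dimension of the space of forms of a given degree that vanish at the points, until only forms vanishing on $V$ remain. The spaces of quadratic and cubic forms have dimension at most $\binom{p^2+2}3$. Hence every such form that vanishes at all $H_t$ vanishes on $V$. The linear systems involved have real coefficients, so step 3 returns the real points of $YLU$.

The algebra in step 4 therefore consists of the matrices $U^{-1}\Lambda U$ with $\Lambda$ diagonal. Up to order, $v_a\propto U^{-1}e_a$, and so $\bar Bv_a\propto Be_a$. Finally, by (10), $Le_a+Le_b$ is a proper subspace exactly when some index is linked to both $a$ and $b$. This justifies step 5. ∎

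## Appendix D. Proof of Theorem 2

The argument counts rank-two matrices, as is done in phase retrieval [16]. Use the pairing $\langle Z,S\rangle=\operatorname{tr}(Z^\top S)$. The annihilator $\mathcal S^\perp$ consists of the block-diagonal matrices with skew-symmetric blocks.

The matrices of rank at most two outside $\mathcal S^\perp$ form a locally closed set of dimension $4p-4$. Impose the equations $\langle Z,\Phi_t\rangle=0$ in turn. For almost all $\Phi_t\in\mathcal S$, the next equation vanishes identically on none of the remaining components, so it lowers their dimensions. After $4p-4$ steps the set is finite. It is invariant under nonzero scaling and excludes zero, so it is empty. By Step 1 of Theorem 1, this holds for almost all $(Q^i_t)$.

Step 2 of that proof also applies with $R$ fixed. For a competitor with constant input weights, (5) gives
$$\Phi'_t=[y_1,\dots,y_p]^\top\Phi_t\,[v_1,\dots,v_p],\qquad B'=B[v_1,\dots,v_p],$$
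where $(y_a)$ and $(v_a)$ are bases that do not depend on $t$.

Let $a\ne b$ belong to the same competing player. The rank-two matrix $Z=y_av_b^\top-y_bv_a^\top$ annihilates every $\Phi_t$, so $Z\in\mathcal S^\perp$. A nonzero skew-symmetric block has rank at least two, so $Z$ has exactly one nonzero block, say block $i$. The row space of $Z$ is spanned by $v_a$ and $v_b$. Hence $Bv_a,Bv_b\in\operatorname{ran}B^i$.

Every competing player with at least two inputs thus has all its actuators in one subspace $\operatorname{ran}B^i$. In particular, no competing player has more than $m$ inputs. There are $Nm$ independent actuators and at most $N$ players. So there are exactly $N$ players with $m\ge2$ inputs each, and their subspaces are the $N$ subspaces $\operatorname{ran}B^i$. ∎
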